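# Short Convergence Proofs for Variable Splitting in Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorems of Hintermüller, Rautenberg and Hahn for variable splitting in total variation denoising on a bounded planar Lipschitz domain are reproved by direct estimates. For the pre-dual scheme with a fixed penalty parameter and a damping parameter $\eta\in(0,1)$, one Hilbert space identity shows that the limits of the iteration converge strongly in $H_0(\operatorname{div})$, as $\eta\uparrow1$, to a minimizer of the penalized problem. The original argument gives weak convergence along subsequences. One clause of the original theorem, which names the functional minimized by these limits, is shown to be false and is corrected. For the primal scheme with $L^2$-bounded multipliers, the whole sequence of quasi-minimizers is shown to converge, with an explicit error bound.

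## 1. Introduction

Splitting methods for the total variation model [9] replace a nonsmooth problem by simple subproblems coupled through a quadratic penalty; see [10] for the discrete case. Hintermüller, Rautenberg and Hahn [8] analyzed this procedure in function space, for the primal problem and for the Fenchel pre-dual problem of [7]. Their main result, [8, Theorem 3.1], concerns a pre-dual iteration damped by a parameter $\eta\in(0,1)$. The iteration converges linearly to a limit $s_\eta$, this limit is locally Lipschitz in $\eta$, and weak cluster points for $\eta\uparrow1$ solve the penalized problem. The passage to the limit uses a priori bounds, two extractions of weakly convergent subsequences and a chain of lower semicontinuity estimates.

We give a proof that needs none of these devices. In a suitable norm, the iteration reads
$$s\mapsto c+\eta N(s),$$
where $c$ is fixed and $N$ is bounded and nonexpansive. An identity for two vectors then shows that the fixed points $s_\eta$ form a Cauchy family as $\eta\uparrow1$, and one expansion of a quadratic functional gives all the minimality assertions. The conclusion is also stronger, since the whole family converges in norm.

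One clause of [8, Theorem 3.1] cannot be proved, because it is false: $s_\eta$ need not minimize the functional called $\mathcal G^\eta_n$ there. We give a counterexample and supply the missing term. All the other assertions are proved. This includes the assertion on $\eta\uparrow1$, whether it is read as a statement about $s_\eta$ or about the actual minimizers of $\mathcal G_n^\eta$.

The underlying ideas have a history. The norm and the contraction estimate come from [8]. Fixed points of $c+\eta N$ form the approximating curve of Browder [4], whose proof of convergence uses weak compactness. Halpern [6] gave an elementary proof based on monotonicity of norms, and Step 2 of our proof is a variant of his argument. Tikhonov terms are also used to force strong convergence of splitting algorithms in [3]. On the primal side, we adapt the known energy comparison for Huber regularization, as found in Bartels and Kaltenbach [2, (2.3)], to quasi-minimizers and multipliers. Our contribution is the reduction of the theorems of [8] to these short arguments, together with the correction.

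Section 2 states the primal result, which contains [8, Theorems 2.1 and 2.2] and is proved in Appendix A. Section 3 contains the pre-dual theorem, its proof and the counterexample.

**Notation.** Throughout, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, $f\in L^2(\Omega)$ and $\alpha>0$. We write $\mathbf L^p(\Omega)=L^p(\Omega)^2$. The Euclidean norm is $|\cdot|$, while $|\cdot|_{L^2}$ and $(\cdot,\cdot)$ are the $L^2$ norm and inner product for both functions and vector fields. The Hilbert space $H_0(\operatorname{div})$ consists of the fields in $\mathbf L^2(\Omega)$ with divergence in $L^2(\Omega)$ and zero normal trace. The total variation of $u$ is $|\mathcal Du|(\Omega)$. Recall that $W^{1,1}(\Omega)\subset BV(\Omega)\subset L^2(\Omega)$.

## 2. The primal splitting problem

Let $\bar u$ be the minimizer over $BV(\Omega)$ of
$$\mathcal J(u):=\tfrac12|u-f|_{L^2}^2+\alpha|\mathcal Du|(\Omega).$$
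Let $r_n>0$ and $\epsilon_n>0$ satisfy $r_n\to\infty$ and $\epsilon_n\to0$, and let $\{\lambda_n\}$ be bounded in $\mathbf L^2(\Omega)$. On $X:=W^{1,1}(\Omega)\times\mathbf L^1(\Omega)$ define
$$\mathcal L_n(u,p):=\tfrac12|u-f|_{L^2}^2+\alpha\int_\Omega|p|+\tfrac{r_n}{2}|p-\nabla u|_{L^2}^2+(\lambda_n,p-\nabla u),$$
with the value $+\infty$ if $p-\nabla u\notin\mathbf L^2(\Omega)$. The pure penalty method is the case $\lambda_n=0$.

**Theorem 2.1** *The infimum of $\mathcal L_n$ over $X$ is finite. Suppose that $(u_n,p_n)\in X$ satisfies $\mathcal L_n(u_n,p_n)\le\inf_X\mathcal L_n+\epsilon_n$, and put $C:=\sup_n\int_\Omega(\alpha+|\lambda_n|)^2$. Then*
$$\tfrac12|u_n-\bar u|_{L^2}^2+\tfrac{r_n}{4}|p_n-\nabla u_n|_{L^2}^2\le\epsilon_n+\frac{C}{r_n}.\tag{1}$$
*Moreover, $u_n\to\bar u$ in $L^2(\Omega)$ and $\int_\Omega|p_n|\to|\mathcal D\bar u|(\Omega)$ along the whole sequence.*

## 3. The pre-dual splitting problem

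### 3.1. The damped alternating scheme

Fix a penalty parameter $q>0$. Since it does not vary, we drop the index $n$ used in [8]. Let
$$\mathcal R:=\{t\in\mathbf L^2(\Omega):|t|\le\alpha\text{ a.e. in }\Omega\},$$
and let $P$ be the $\mathbf L^2(\Omega)$-projection onto this closed convex set. As with any such projection, $P$ is nonexpansive and
$$(s-Ps,\,t-Ps)\le0\qquad\text{for all }s\in\mathbf L^2(\Omega),\ t\in\mathcal R.\tag{2}$$
The penalized pre-dual problem is
$$\min\ \mathcal E(s,t):=\tfrac12|\operatorname{div}s+f|_{L^2}^2+\tfrac q2|s-t|_{L^2}^2\quad\text{over }(s,t)\in H_0(\operatorname{div})\times\mathcal R.\tag{3}$$
For $\eta\in(0,1)$ and $t^0\in\mathcal R$, Algorithm 2 of [8] computes
$$s^k=\operatorname*{arg\,min}_{s\in H_0(\operatorname{div})}\mathcal E(s,\eta t^{k-1}),\qquad t^k=Ps^k,\qquad k=1,2,\dots\tag{4}$$

For $\eta\in(0,1]$ and $s\in H_0(\operatorname{div})$ we set
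$$\mathcal G^\eta(s):=\mathcal E(s,\eta Ps),\qquad \mathcal H^\eta(s):=\mathcal G^\eta(s)+\tfrac q2\eta(1-\eta)|Ps|_{L^2}^2,$$
and $\mathcal G:=\mathcal G^1=\mathcal H^1$. The functionals $\mathcal G^\eta$ and $\mathcal G$ are those of [8], and $\mathcal H^\eta$ is the corrected one. We equip $H_0(\operatorname{div})$ with the inner product
$$\langle s,h\rangle:=(\operatorname{div}s,\operatorname{div}h)+q(s,h).$$
Its norm $\|\cdot\|$ is equivalent to the usual one. Finally, let $M:=\alpha(q|\Omega|)^{1/2}$.

**Theorem 3.1** *For every $q>0$ the following assertions hold.*

*i. For each $\eta\in(0,1)$, the iteration (4) is well defined and converges linearly to some $s_\eta\in H_0(\operatorname{div})$ independent of $t^0$:*
$$\|s^{k+1}-s_\eta\|\le\eta\|s^k-s_\eta\|,\qquad k\ge1.$$
*The limit $s_\eta$ is the unique minimizer of $\mathcal H^\eta$. It is locally Lipschitz in $\eta$:*
$$\|s_\theta-s_\eta\|\le\frac{M}{1-\eta}\,(\theta-\eta),\qquad0<\eta<\theta<1.\tag{5}$$

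*ii. As $\eta\uparrow1$, the whole family $s_\eta$ converges strongly in $H_0(\operatorname{div})$ to a minimizer $s^*$ of $\mathcal G$.*

*iii. The pair $(s^*,Ps^*)$ solves (3).*

**Proof.** *Step 1: The fixed points.* By the Riesz theorem there are $c\in H_0(\operatorname{div})$ and a linear map $K:\mathbf L^2(\Omega)\to H_0(\operatorname{div})$ such that
$$\langle c,h\rangle=-(f,\operatorname{div}h),\qquad\langle Kt,h\rangle=q(t,h)\qquad\text{for all }h\in H_0(\operatorname{div}).$$
Taking $h=Kt$ gives $\|Kt\|\le q^{1/2}|t|_{L^2}$. Hence $N:=KP$ satisfies
$$\|Ns-Ns'\|\le\|s-s'\|,\qquad\|Ns\|\le M.$$
Up to a term independent of $s$, the value $\mathcal E(s,\eta t)$ equals $\frac12\|s-c-\eta Kt\|^2$. Thus (4) is well defined and $s^{k+1}=c+\eta Ns^k$. Banach's fixed point theorem gives the linear convergence to the unique solution of
$$s_\eta=c+\eta Ns_\eta.\tag{6}$$

*Step 2: Dependence on $\eta$.* Let $0<\eta<\theta<1$, and put $a:=Ns_\theta$, $b:=Ns_\eta$ and $D:=\|s_\theta-s_\eta\|$. Then
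$$D=\|\theta a-\eta b\|,\qquad\|a-b\|\le D.$$
Writing $\theta a-\eta b=\eta(a-b)+(\theta-\eta)a$ gives $D\le\eta D+(\theta-\eta)M$, which is (5).

Next, set $m(\eta):=\eta\|Ns_\eta\|^2\in[0,M^2]$. The identity
$$\|\theta a-\eta b\|^2=\eta\theta\|a-b\|^2+(\theta-\eta)\big(\theta\|a\|^2-\eta\|b\|^2\big)$$
gives $(1-\eta\theta)D^2\le(\theta-\eta)\big(m(\theta)-m(\eta)\big)$. Since $1-\eta\theta\ge\theta-\eta>0$, we obtain
$$\|s_\theta-s_\eta\|^2\le m(\theta)-m(\eta).\tag{7}$$
So the bounded function $m$ is nondecreasing and has a limit as $\eta\uparrow1$. By (7), the family $s_\eta$ is Cauchy and converges to some $s^*$. By continuity of $N$, equation (6) also holds for $\eta=1$ with $s_1:=s^*$.

*Step 3: Minimality.* For $\eta\in(0,1]$ consider the quadratic functional
$$\mathcal E^\eta(s,t):=\tfrac12|\operatorname{div}s+f|_{L^2}^2+\tfrac q2\eta|s-t|_{L^2}^2+\tfrac q2(1-\eta)|s|_{L^2}^2.$$
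We have $\mathcal E^1=\mathcal E$. Also $\mathcal E^\eta(s,Ps)=\mathcal H^\eta(s)$, because
$$\eta|s-t|^2+(1-\eta)|s|^2=|s-\eta t|^2+\eta(1-\eta)|t|^2.$$
Take $s=s_\eta$ and $t=Ps_\eta$. For any $(s+h,t+g)\in H_0(\operatorname{div})\times\mathcal R$, expanding the squares yields
$$\begin{aligned}\mathcal E^\eta(s+h,t+g)-\mathcal E^\eta(s,t)={}&\langle s-c-\eta Kt,\,h\rangle-q\eta\,(s-t,g)\\&+\tfrac12|\operatorname{div}h|_{L^2}^2+\tfrac q2\eta|h-g|_{L^2}^2+\tfrac q2(1-\eta)|h|_{L^2}^2.\end{aligned}$$
The first term vanishes by (6), and $-q\eta(s-t,g)\ge0$ by (2). So $(s_\eta,Ps_\eta)$ minimizes $\mathcal E^\eta$ over $H_0(\operatorname{div})\times\mathcal R$, which for $\eta=1$ is iii. Choosing $t+g=P(s+h)$ gives
$$\mathcal H^\eta(s_\eta+h)\ge\mathcal H^\eta(s_\eta)+\tfrac q2(1-\eta)|h|_{L^2}^2.$$
This completes i when $\eta<1$, and ii when $\eta=1$. $\square$

### 3.2. The role of the correction term

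In [8, Theorem 3.1(i)] it is asserted that $s_\eta$ minimizes $\mathcal G^\eta$. For every choice of $\Omega$, $\alpha$, $q$ and $\eta\in(0,1)$, this fails for a suitable smooth $f$.

**Example.** Choose a nonzero $\varphi\in C_c^\infty(\Omega)$ with $|\nabla\varphi|\le\alpha/2$, and put
$$s:=\nabla\varphi,\qquad f:=q(1-\eta)\varphi-\Delta\varphi.$$
Then $Ps=s$, and for all $h\in H_0(\operatorname{div})$,
$$\langle s-c-\eta Ns,\,h\rangle=q(1-\eta)\big[(\varphi,\operatorname{div}h)+(\nabla\varphi,h)\big]=0.$$
Hence $s=s_\eta$. For $|\tau|\le2$ we have $P(\tau s)=\tau s$, so $\mathcal H^\eta(\tau s)$ is a polynomial in $\tau$ there. By Theorem 3.1 it is minimal at $\tau=1$. Therefore
$$\frac{d}{d\tau}\,\mathcal G^\eta(\tau s)\Big|_{\tau=1}=-q\eta(1-\eta)|s|_{L^2}^2<0,$$
and $s_\eta$ does not minimize $\mathcal G^\eta$.

Assertion ii of [8, Theorem 3.1] is worded in terms of minimizers of $\mathcal G^\eta$, although its proof deals with the fixed points $s_\eta$. The convergence claimed there is weak; see that proof and [8, Section 3.1.3(i)]. Theorem 3.1 covers the fixed points. The next result, which is not needed for Theorem 3.1, covers the literal wording.

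**Proposition 3.2** *For $\eta\in(0,1)$, the functional $\mathcal G^\eta$ has a unique minimizer $\sigma_\eta$. If $\eta_i\uparrow1$, then a subsequence of $\{\sigma_{\eta_i}\}$ converges weakly in $H_0(\operatorname{div})$ to a minimizer $\sigma$ of $\mathcal G$, and $(\sigma,P\sigma)$ solves (3).*

**Proof.** The projection acts pointwise, by $Ps=\alpha s/\max\{\alpha,|s|\}$. With $d:=\max\{|s|-\alpha,0\}$ this gives
$$|s-\eta Ps|^2=(1-\eta)^2|s|^2+\eta(2-\eta)d^2+2\eta(1-\eta)\alpha d\quad\text{a.e. in }\Omega.$$
Both $d$ and $d^2$ are convex in $s$. Thus the continuous functional $\mathcal G^\eta$ is convex for $\eta\le1$ and strongly convex on $H_0(\operatorname{div})$ for $\eta<1$. In the latter case it has a unique minimizer.

Since $\eta Ps\in\mathcal R$, we have $\mathcal G\le\mathcal G^\eta$. Hence, as $\eta\uparrow1$,
$$\mathcal G(\sigma_\eta)\le\mathcal G^\eta(\sigma_\eta)\le\mathcal G^\eta(s^*)\longrightarrow\mathcal G(s^*)=\min\mathcal G.$$
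The functional $\mathcal G$ is coercive because $\mathcal R$ is bounded, and weakly lower semicontinuous because it is convex and continuous. So the minimizing sequence $\{\sigma_{\eta_i}\}$ has a weak cluster point $\sigma$, which minimizes $\mathcal G$. Finally, $\mathcal E(\sigma,P\sigma)=\mathcal G(\sigma)=\mathcal G(s^*)=\mathcal E(s^*,Ps^*)$, and Theorem 3.1(iii) applies. $\square$

## 4. Conclusion

For a fixed penalty parameter, the convergence theory of the damped pre-dual scheme follows from the contraction principle, the inequality (7) and one quadratic expansion. The limits of the scheme minimize $\mathcal H^\eta$, but in general not $\mathcal G^\eta$, and they converge strongly as $\eta\uparrow1$. For the minimizers of $\mathcal G^\eta$ we claim only the weak subsequential convergence asserted in [8]. In the primal setting, a pointwise inequality and strong convexity replace compactness in $BV(\Omega)$ and give an error bound.

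## Appendix A. Proof of Theorem 2.1

We use the standard approximation theorem [1, Theorem 3.9]: for each $u\in BV(\Omega)$ there are $v_k\in C^\infty(\Omega)\cap W^{1,1}(\Omega)$ with $v_k\to u$ in $L^1(\Omega)$ and $\int_\Omega|\nabla v_k|\to|\mathcal Du|(\Omega)$.

*Step 1: Lower bound.* Let $(u,p)\in X$ with $w:=p-\nabla u\in\mathbf L^2(\Omega)$. The triangle inequality and Young's inequality give, a.e. in $\Omega$,
$$\alpha|p|+\lambda_n\cdot w\ge\alpha|\nabla u|-(\alpha+|\lambda_n|)|w|\ge\alpha|\nabla u|-\tfrac{r_n}{4}|w|^2-\frac{(\alpha+|\lambda_n|)^2}{r_n}.$$
Integrating, we find
$$\mathcal L_n(u,p)\ge\mathcal J(u)+\tfrac{r_n}{4}|w|_{L^2}^2-\frac{C}{r_n}.\tag{A.1}$$

*Step 2: Upper bound.* Let $v_k$ approximate $\bar u$ as above, and let $T_\ell v:=\max\{-\ell,\min\{v,\ell\}\}$. Then $|\nabla T_\ell v_k|\le|\nabla v_k|$, and for fixed $\ell$ we have $T_\ell v_k\to T_\ell\bar u$ in $L^2(\Omega)$. In the inequality
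$$\inf_X\mathcal L_n\le\mathcal L_n(T_\ell v_k,\nabla T_\ell v_k)\le\tfrac12|T_\ell v_k-f|_{L^2}^2+\alpha\int_\Omega|\nabla v_k|,$$
let first $k\to\infty$ and then $\ell\to\infty$. This gives $\inf_X\mathcal L_n\le\mathcal J(\bar u)$. By (A.1), the infimum is finite.

*Step 3: Convergence.* For $u\in BV(\Omega)$ and $\tau\in(0,1)$, convexity of the total variation gives
$$\mathcal J(\bar u)\le\mathcal J\big((1-\tau)\bar u+\tau u\big)\le(1-\tau)\mathcal J(\bar u)+\tau\mathcal J(u)-\tfrac12\tau(1-\tau)|u-\bar u|_{L^2}^2.$$
Subtracting $\mathcal J(\bar u)$, dividing by $\tau$ and letting $\tau\downarrow0$, we obtain $\frac12|u-\bar u|_{L^2}^2\le\mathcal J(u)-\mathcal J(\bar u)$. With $w_n:=p_n-\nabla u_n$, Steps 1 and 2 now yield
$$\tfrac12|u_n-\bar u|_{L^2}^2+\tfrac{r_n}{4}|w_n|_{L^2}^2\le\mathcal J(u_n)-\mathcal J(\bar u)+\tfrac{r_n}{4}|w_n|_{L^2}^2\le\epsilon_n+\frac{C}{r_n}.$$
This proves (1). It also shows that $u_n\to\bar u$ and $w_n\to0$ in $L^2$, and that $\mathcal J(u_n)\to\mathcal J(\bar u)$. Hence $\int_\Omega|\nabla u_n|\to|\mathcal D\bar u|(\Omega)$. The integral $\int_\Omega|p_n|$ has the same limit, since it differs from $\int_\Omega|\nabla u_n|$ by at most $|\Omega|^{1/2}|w_n|_{L^2}$. $\square$
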